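# The Hawkes estimation procedure with arbitrarily small bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirchner's nonparametric procedure for the multivariate Hawkes process regresses bin counts on their own past and selects the support by Akaike's criterion (AIC). It comes with the advice to take the bin size $\Delta$ as small as computation allows. We ask what happens when this advice is followed to the end. For the estimator, no bin size is too small. With the data fixed, the baseline and branching estimates converge as $\Delta\downarrow0$. As the window length $T$ grows, they are asymptotically normal with valid variance estimates for every $\Delta=o(T^{-1/2})$, including $\Delta=0$. The support selection behaves differently. We derive the limit of the AIC curve, which changes character at $\Delta\asymp1/T$. It depends on how the pair correlation compares with the number 2, and on the first few events of the sample. The selected support is never consistent. Over a long search range, it is asymptotically correct with probability at most $d/(d+1)$ in dimension $d$, and this bound is sharp. A modified criterion, which counts pairs of events instead of parameters, is consistent for $T^{-1}\ll\Delta\ll T^{-1/2}$.

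*Keywords:* Hawkes process; bin-count sequence; conditional least squares; order selection; ballot theorem

## 1 Introduction

This paper determines what the estimation procedure of Kirchner (2017) does when its bins become arbitrarily small; see Theorems 3.2 and 4.2 for the main results. The procedure cuts a window $(0,T]$ into bins of size $\Delta$, regresses the bin counts on their past up to a support $s$, and selects $s$ by AIC. From heuristics and simulations, Kirchner concludes that only computing time should limit how small $\Delta$ is taken. He also expects the selected support to depend little on $\Delta$. But the regression has about $d^2s/\Delta$ unpenalized coefficients, and refining the bins adds no events. Can a bin size be too small?

The two halves of the procedure give opposite answers. The estimator and its confidence intervals remain valid however many coefficients there are. The support selection does not. Its limit depends on the baseline intensity and, for a Poisson process, is either zero or the arrival time of an early event of the sample.

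The model goes back to Hawkes (1971) and its cluster representation to Hawkes and Oakes (1974); for a textbook treatment, see Daley and Vere-Jones (2003). Kirchner (2016) approximates it by integer-valued autoregressive (INAR) sequences. Kirchner (2017) proves asymptotic normality of least squares for INAR sequences of fixed order and transfers the result to Hawkes processes heuristically. Embrechts and Kirchner (2018) base a method of graph estimation on the resulting confidence intervals. Eichler, Dahlhaus and Dueck (2017) study essentially the same estimator and prove consistency for a slowly growing number of lags.

Section 2 fixes the setting and gives some intuition. Section 3 treats the estimator and compares it with other methods. Section 4 treats the choice of support, and Section 5 concludes. Examples follow the results they illustrate. The proofs are in Appendix A.

## 2 Bin counts of Hawkes processes

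### 2.1 The Hawkes process

Let $\mathbf N=(N_1,\dots,N_d)^\top$ be the stationary Hawkes process with conditional intensity
$$\Lambda_i(t)=\eta_i+\sum_{j=1}^d\int_{(-\infty,t)}h_{ij}(t-t')\,N_j(dt').$$
Throughout, we assume that all $\eta_i>0$, that the excitement function $H=(h_{ij})$ is nonnegative, integrable and of bounded variation, and that the branching matrix $K=\int H$ has spectral radius less than one. The *true support* is
$$s_0:=\inf\{s\ge0:H=0\text{ a.e. on }(s,\infty)\}\in[0,\infty],$$
and we set $H=0$ outside $(0,s_0]$. Write $\lambda:=(\mathrm{Id}-K)^{-1}\eta$, $D:=\operatorname{diag}(\lambda)$ and $M_i(dt):=N_i(dt)-\Lambda_i(t)\,dt$.

With $\Psi:=\sum_{m\ge1}H^{*m}$, the covariance density is
$$Q(u)=(q_{ij}(u))=\Psi(u)D+D\Psi(-u)^\top+\int\Psi(u+x)D\Psi(x)^\top dx .$$
It is nonnegative and of bounded variation. The *pair correlation* is
$$g_{ij}(u):=1+\frac{q_{ij}(u)}{\lambda_i\lambda_j}\ge1 .$$
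On $L^2((0,s];\mathbb R^d)$, define the covariance operator
$$(\Gamma_sv)(x):=Dv(x)+\int_0^sQ(x'-x)v(x')\,dx' .$$
The spectral density of $\mathbf N$ is proportional to $(\mathrm{Id}-\hat H)^{-1}D(\mathrm{Id}-\hat H)^{-*}$ (Hawkes, 1971). Hence $\Gamma_s\ge c\,\mathrm{Id}$ for some $c>0$ and all $s$.

### 2.2 The estimator

For $0<\Delta\le1$, let $X_k:=\mathbf N(((k-1)\Delta,k\Delta])$, $n:=\lfloor T/\Delta\rfloor$, $p:=\lceil s/\Delta\rceil$ and $Z_k:=(X_{k-1}^\top,\dots,X_{k-p}^\top)^\top$. Coordinates of $\mathbb R^{dp}$ are indexed by a lag $l$ and a component $j$.

**Definition 2.1** (Kirchner, 2017). For each $i$, let $(\hat\eta_i,\hat\theta_i)\in\mathbb R\times\mathbb R^{dp}$ minimize
$$\sum_{k=p+1}^n(X_{k,i}-\Delta\hat\eta_i-\hat\theta_i^\top Z_k)^2,$$
and let $\hat u_{k,i}$ be the residuals. For $I=(u,u']\subset(0,s]$, estimate $K_{ij}(I):=\int_Ih_{ij}$ by
$$\hat K_{ij}(I):=\sum_{\lceil u/\Delta\rceil<l\le\lceil u'/\Delta\rceil}(\hat\theta_i)_{l,j}.$$

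The choice $I=(0,s]$ gives the branching-matrix estimate. We call $\eta_i$ and $K_{ij}(I)$ *aggregates* of component $i$. They have the form $\psi=\iota\eta_i+\int f^\top h_{i\cdot}$, where $(\iota,f)$ is $(1,0)$ or $(0,1_I\mathbf e_j)$.

Least squares gives $\hat\psi^\Delta=\sum_k\omega_kX_{k,i}$, with weights determined by the design matrix. For aggregates $\psi,\psi'$ of components $i,i'$, Kirchner's covariance estimate, multiplied by $T$, is
$$\hat\sigma^\Delta(\psi,\psi'):=T\sum_{k=p+1}^n\omega_k\,\omega'_k\,\hat u_{k,i}\,\hat u_{k,i'} .$$

### 2.3 Intuition

This subsection is heuristic and takes $d=1$.

The usual analysis of least squares shows that the sample covariance matrix of the regressors is close to its expectation in operator norm. For very small bins, this fails. By Dirichlet's approximation theorem, there are high frequencies at which all events are nearly in phase. In the corresponding directions, the normalized sample variance of a Poisson process is about $\lambda+\lambda^2s$ instead of $\lambda$. We must show that aggregates hardly feel these directions.

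For AIC, note that the number of pairs of events at lag $l$ is roughly Poisson with mean $T\Delta\lambda^2g(l\Delta)$. So the sample autocorrelation has variance $g(l\Delta)/n$ rather than $1/n$. On the scale where AIC charges 2 per lag, a lag gains $g(l\Delta)$ from noise and $O(T\Delta)$ from signal. There are $1/\Delta$ lags per time unit, so the noise gain averages to a deterministic drift.

## 3 The estimator for small bins

### 3.1 Bin size zero

Let $S$ be the largest support under consideration; in this section, $S=s$. Call an event at time $t$ *isolated* if $[t-2S-4,\,t+2S+4]$ lies in $(0,T]$ and contains no other event. With probability tending to one, every component has an isolated event, and then the estimator exists for all $\Delta$; see Lemma A.1.

**Theorem 3.1.** *Fix $T$, $s$ and aggregates $\psi,\psi'$. Almost surely on the event that every component has an isolated event, $\hat\psi^\Delta$ and $\hat\sigma^\Delta(\psi,\psi')$ have finite limits $\hat\psi^0$ and $\hat\sigma^0(\psi,\psi')$ as $\Delta\downarrow0$.*

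*Proof.* See Appendix A.2. ∎

### 3.2 Asymptotic distribution

For an aggregate $\psi$, put $v_\psi:=\Gamma_s^{-1}(f-\iota\lambda)$ and
$$W_\psi(t):=\iota+\int_{[t-s,t)}v_\psi(t-t')^\top\big(\mathbf N(dt')-\lambda\,dt'\big).$$

**Theorem 3.2.** *Let $s_0\le s$ and $T\to\infty$. Let $\Delta=\Delta_T\in[0,1]$ be any deterministic bin sizes with $T\Delta^2\to0$.*

*(a) For every aggregate $\psi$ of component $i$,*
$$\sqrt T(\hat\psi^\Delta-\psi)=\frac1{\sqrt T}\int_0^TW_\psi(t)\,M_i(dt)+o_P(1).$$
*Finitely many such errors are asymptotically jointly normal with mean zero and covariances*
$$\sigma(\psi,\psi')=1_{\{i=i'\}}\,\mathbb E[W_\psi(0)W_{\psi'}(0)\Lambda_i(0)].$$

*(b) $\hat\sigma^\Delta(\psi,\psi')\to\sigma(\psi,\psi')$ in probability.*

*(c) For deterministic intervals $I=I_T\subset(0,s]$,*
$$\hat K_{ij}(I)-K_{ij}(I)=O_P\big(\sqrt{|I|/T}+T^{-1}+\Delta\big).$$

*Proof.* See Appendices A.3 and A.4. ∎

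The upper bound on $\Delta$ removes a discretization bias of order at most $\Delta$. There is no lower bound, and all admissible bin sizes give the same estimate up to $o_P(T^{-1/2})$.

Part (c) justifies smoothing after fine binning. Suppose $h_{ij}$ is twice continuously differentiable near $x\in(0,s)$, and let $I$ be centered at $x$ with length $T^{-1/5}$. Then $\hat K_{ij}(I)/|I|=h_{ij}(x)+O_P(T^{-2/5})$ for every $\Delta\le T^{-3/5}$.

### 3.3 Alternative estimation methods

**Overview.** Reynaud-Bouret and Schbath (2010) and Hansen, Reynaud-Bouret and Rivoirard (2015) control least squares by model selection and by a Lasso penalty. Bacry and Muzy (2016) smooth an estimated covariance before solving the Wiener–Hopf equation. Davis and Kresin (2026) and Poignard and Potiron (2026) prove asymptotic normality of least squares for a fixed number of parameters. Duverger and Rousseau (2026) give a Bernstein–von Mises theorem and an efficiency theory for semiparametric inference; we make no claim of efficiency.

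In discrete time, Wang, Duan and He (2024) treat least squares for a fixed INAR($\infty$) model, and the classical theory of long autoregressions assumes $p^3/n\to0$ (Berk, 1974). We know of no earlier limit theorem for an unpenalized Hawkes estimator that places no restriction on the number of coefficients per event.

**Example: maximum likelihood.** Theorem 3.2 fails if the approximating INAR model is fitted by likelihood. Let $d=1$ and maximize $\sum_k(X_k\log\mu_k-\mu_k)$, where $\mu_k=\Delta\eta+\theta^\top Z_k$ and $\eta,\theta\ge0$.

For fixed data and small $\Delta$, each lag is realized by at most one pair of events. Given $\eta$, the problem therefore separates over the events. An event with a predecessor within distance $s$ receives total coefficient $(1/y-\Delta\eta)^+$, where $y$ is the smallest of the sums $\sum_kX_{k-l}$ over its lags. Unrealized lags receive zero. Each such $y$ equals $N_1((0,T])+O_P(1)$. Moreover, $\hat\eta$ stays bounded, because $\sum\hat\mu_k=\sum X_k$.

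So as $\Delta\downarrow0$, the branching estimate tends to the fraction of events with a predecessor within $s$, up to $O_P(1/T)$. For a Poisson process, this fraction tends to $1-e^{-\eta s}$, although $K=0$. Least squares on the same data gives $\sqrt T\hat K^0\to\mathcal N(0,s)$.

## 4 Choice of support

### 4.1 Three criteria

Fix $S<\infty$ and $p_0:=\lceil S/\Delta\rceil$. For $0\le p\le p_0$, let $R(p)=\sum_k\hat u_k\hat u_k^\top$ be the residual matrix of the fit with $p$ lags on the rows $k=p+1,\dots,n$. Let $R^*(p)$ be the residual matrix of the fit on the common rows $k=p_0+1,\dots,n$. The number of pairs of events at lags up to $p$ is
$$Y_{ij}(p):=\sum_{l=1}^p\sum_{k=p_0+1}^nX_{k,i}X_{k-l,j}.$$

**Definition 4.1.** Set
$$\begin{aligned}
\mathrm{AIC}(p)&:=\log\det\frac{R(p)}{n-p}+\frac{2pd^2}{n-p},\\
\mathrm{AIC}^*(p)&:=\log\det\frac{R^*(p)}{n-p_0}+\frac{2pd^2}{n-p_0},\\
\mathrm{AIC}^\circ(p)&:=\log\det\frac{R^*(p)}{n-p_0}+2\sum_{i,j}\frac{Y_{ij}(p)}{N_i((0,T])\,N_j((0,T])}.
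\end{aligned}$$
The selected supports $\hat s,\hat s^*,\hat s^\circ$ are $\Delta$ times the respective minimizers over $1\le p\le p_0$.

The first criterion is Kirchner's. The second is its common-sample version. The third is our proposal.

### 4.2 The limit curves

Define
$$L^*(s):=\int_0^s\sum_{i,j}\big(2-g_{ij}(u)\big)du,\qquad L^\circ(s):=\int_0^s\sum_{i,j}g_{ij}(u)\,du,$$
$$L(s):=L^*(s)+\sum_i\Big(s-\frac{N_i((0,s])}{\lambda_i}\Big).$$
The curve $L$ is random and involves the first events of the observed sample.

The signal is measured by
$$V(s):=\sum_i V_i(s)/\lambda_i,\qquad V_i(s):=\langle q_{i\cdot},\Gamma_s^{-1}q_{i\cdot}\rangle .$$
In the inner product $\langle\cdot,\Gamma_S\cdot\rangle$, the number $V_i(s)$ is the squared norm of the projection of $\Gamma_S^{-1}q_{i\cdot}$ on the functions supported in $(0,s]$. So $V$ is continuous and nondecreasing. If $s_0\le S$, the Wiener–Hopf equation of Hawkes (1971) reads $\Gamma_Sh_{i\cdot}=q_{i\cdot}$. In that case, $V(s)=V(S)$ if and only if $s\ge s_0$.

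**Theorem 4.2.** *Let $T\to\infty$ and let $\Delta=\Delta_T>0$ tend to zero at any rate.*

*(a) Uniformly in $0\le p\le p_0$,*
$$T\big(\mathrm{AIC}(p)-\mathrm{AIC}(0)\big)=L(p\Delta)-T\Delta\,V(p\Delta)+o_P(1+T\Delta).$$

*(b) Let $s_0<S$, $p_*:=\lceil s_0/\Delta\rceil$ and $T\Delta^2\to0$. Uniformly in $p_*\le p\le p_0$,*
$$T\big(\mathrm{AIC}(p)-\mathrm{AIC}(p_*)\big)=L(p\Delta)-L(s_0)+o_P(1).$$

*Both statements also hold for $(\mathrm{AIC}^*,L^*)$ and $(\mathrm{AIC}^\circ,L^\circ)$.*

*Proof.* See Appendix A.5. ∎

Part (a) allows infinite supports, such as power laws.

**Corollary 4.3.** *The distance from $\hat s$ to the following set tends to zero in probability:*

*(a) the minimizers of $L-\kappa V$ on $[0,S]$, if $T\Delta\to\kappa\in[0,\infty)$;*

*(b) the minimizers of $L$ on $[s_0,S]$, if $s_0<S$, $T\Delta\to\infty$ and $T\Delta^2\to0$.*

*The same holds for $(\hat s^*,L^*)$ and $(\hat s^\circ,L^\circ)$.*

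**Corollary 4.4.** *Let $s_0<S$ and $T\Delta^2\to0$.*

*(a) The estimator $\hat s$ is inconsistent for every $\eta$ and $H$. More precisely,*
$$\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\mathbb P[|\hat s-s_0|\le\varepsilon]\le\pi_S,$$
*where*
$$\pi_S:=\mathbb P\Big[\sum_i\frac{N_i((0,u])}{\lambda_i}\le(d^2+d)u\ \text{ for all }u\le S-s_0\Big]<1 .$$
*As $S\to\infty$, $\pi_S$ decreases to $d/(d+1)$.*

*(b) Suppose also that $T\Delta\to\infty$, and put*
$$\bar g:=\sup_{s_0<s\le S}\frac1{d^2(s-s_0)}\int_{s_0}^s\sum_{i,j}g_{ij}(u)\,du .$$
*Then $\hat s^*$ is consistent if $\bar g<2$ and inconsistent if $\bar g>2$.*

*(c) If $T\Delta\to\infty$, then $\hat s^\circ$ is consistent for every $\eta$ and $H$.*

*Proof of both corollaries.* See Appendix A.6. ∎

Multiplying $\eta$ by a constant divides $g_{ij}-1$ by that constant. So when $\bar g>1$, there is a critical level of the baseline intensity above which $\hat s^*$ is consistent and below which it is not.

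**Example without excitement.** If $H=0$, then $V=0$ and
$$L(s)=(d^2+d)s-\sum_iN_i((0,s])/\lambda_i .$$
This curve increases between events, and its minimizer is almost surely unique. So $\hat s$ converges to zero with probability $\pi_S$, and to one of the event times in $(0,S]$ otherwise. The bound in Corollary 4.4(a) is attained.

**Example with exponential decay.** Let $d=1$ and $h(t)=\alpha e^{-\beta t}$ with $0<\alpha<\beta$. Then
$$g(u)=1+\frac{\alpha(2\beta-\alpha)}{2\beta\eta}e^{-(\beta-\alpha)u}.$$
If $T\Delta\to0$, then $\hat s^*$ converges to the lag at which $g$ crosses 2, clipped to $[0,S]$:
$$\hat s^*\to\min\Big\{S,\ \frac1{\beta-\alpha}\log^+\frac{\alpha(2\beta-\alpha)}{2\beta\eta}\Big\}.$$
With $h$ fixed, every value in $[0,S]$ occurs for some $\eta$.

### 4.3 Comparison with earlier results

For a fixed autoregression, AIC overfits by a tight number of lags (Shibata, 1976). Multiplied by $\Delta$, such an error would vanish. The error found here is of order $1/\Delta$ lags. The efficiency results of Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024) concern prediction for a given time series, not the refinement of bins. Shibata's condition $p_0^2/n\to0$ corresponds to $T\Delta\to\infty$, and Theorem 4.2 covers both sides of this boundary.

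Two of the underlying ideas are known. Takeuchi (1976) corrected Akaike's penalty under misspecification, and $\mathrm{AIC}^\circ$ is a correction of this kind. Ng and Perron (2005) stressed that competing autoregressions should be fitted on the same rows. Theorem 4.2 quantifies both effects for Hawkes processes.

The order-book example of Kirchner (2017) has $T=1800$ sec, $\Delta=0.01$ sec and a selected support near 3 sec. Thus $p^2/n\approx1/2$, which suggests the regime of Corollary 4.3(a). In that regime, a clear AIC minimum is compatible with an infinite support, so it does not by itself measure the memory of the process. We have not reanalyzed these data.

## 5 Conclusion

Bins may be taken arbitrarily small for estimation and for confidence intervals. For support selection, our results favor a common sample, the pair penalty, and $T^{-1}\ll\Delta\ll T^{-1/2}$. All statements are asymptotic and keep the dimension and the maximal support fixed. A search range that grows in proportion to $T$ is not covered.

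## A Proofs

### A.1 Notation and basic bounds

Constants $c,C>0$ never depend on $T$ or $\Delta$. We write $N$ for the total number of events in $(0,T]$. Unless stated otherwise, $\sum_k$ runs over $p_0<k\le n$, and $T':=(n-p_0)\Delta$. In A.2–A.4, $p_0=p$.

Vectors $r\in\mathbb R^{dp}$ are extended by zero to all lags $l\in\mathbb Z$. The unit vector $\delta_{l,j}$ is read as zero if $l\notin\{1,\dots,p\}$. Put
$$\|r\|_{\rm v}:=\sum_{l\in\mathbb Z}\sum_j|r_{l+1,j}-r_{l,j}|\ \ge\ \|r\|_\infty .$$
A matrix is *bounded* if its operator norms for $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and $\|\cdot\|_{\rm v}$ are all at most $C$. We repeat $\lambda$ and $D$ over the lags where the dimension requires it. Define
$$A:=\sum_kZ_kZ_k^\top,\qquad z:=\frac1{T'}\sum_kZ_k,\qquad G:=\frac A{T'}-\Delta zz^\top,\qquad b_i:=\frac1{T'}\sum_k(Z_k-\Delta z)X_{k,i},$$
so that $\hat\theta_i=G^{-1}b_i$. The population versions and the fluctuations are
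$$\Gamma:=\operatorname{Cov}(Z_k)/\Delta,\qquad\gamma_i:=\operatorname{Cov}(Z_k,X_{k,i})/\Delta,\qquad F:=G-\Gamma,\qquad\beta_i:=b_i-\gamma_i .$$

**Population quantities.** We have $\|\gamma_i\|_\infty\le C\Delta$ and $\Gamma=D+\Delta\mathbf Q\ge c\,\mathrm{Id}$. The entries of $\mathbf Q$ are local averages of $Q$, so its columns are bounded in $\|\cdot\|_{\rm v}$. Now
$$\Gamma^{-1}=D^{-1}-\Delta D^{-1}\mathbf Q\Gamma^{-1}=D^{-1}-\Delta D^{-1}\mathbf QD^{-1}+\Delta^2D^{-1}\mathbf Q\Gamma^{-1}\mathbf QD^{-1}.$$
The second form shows that $\Gamma^{-1}-D^{-1}$ has entries $O(\Delta)$. Together with the first form, this shows that $\Gamma^{-1}$ is bounded.

Read as a step function, $\mathbf Q$ converges in $L^2$ to the kernel of $\Gamma_s$. Hence, if step functions $\phi^\Delta$ converge in $L^2$ to $\phi$, then $\Gamma^{-1}\phi^\Delta\to\Gamma_s^{-1}\phi$ in $L^2$.

**Local counts.** The process $\mathbf N$ is an ergodic Poisson cluster process whose cluster sizes have all moments. Let $\Xi_k$ be one plus the number of events within distance $S+2$ of $k\Delta$, and let $|X_k|$ be the number of events in bin $k$. For each $m$ and $0\le l\le p_0$,
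$$\mathbb E\,\Xi_k^m\le C_m,\qquad\mathbb E[\Xi_k^m|X_{k-l}|]\le C_m\Delta,\qquad\mathbb E[\Xi_k^m|X_k|1_{\{|X_k|\ge2\}}]=o(\Delta).\tag{1}$$
For the last two bounds, dominate $\Xi_k$ by a count around each event in the bin. By stationarity, the expected sum over the events in a bin is $\Delta$ times the expected sum over a unit interval. The last bound then follows by dominated convergence.

**Lemma A.1.** *If every component has at least $m$ isolated events, then for all $p\le p_0$, $r_0\in\mathbb R$ and $r\in\mathbb R^{dp}$,*
$$\sum_k(r_0+r^\top Z_k)^2\ge\frac m3\big(p_0r_0^2+\|r\|_2^2\big).$$
*For suitable constants, the event $\Omega_T$ that $N\le CT$ and every component has at least $cT$ isolated events has probability tending to one.*

*Proof.* The $2p_0$ rows after an isolated event of component $j$ contribute
$$\sum_{l=1}^{p_0}\big((r_0+r_{l,j})^2+r_0^2\big)\ge\frac13\sum_{l=1}^{p_0}(r_0^2+r_{l,j}^2).$$
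Different isolated events use disjoint rows. With positive probability, an immigrant is childless and no other cluster meets a given window around it. So isolated events of each component have positive rate, and the ergodic theorem applies. ∎

On $\Omega_T$, we thus have $A\ge cT\,\mathrm{Id}$ and $G\ge c\,\mathrm{Id}$ for every $\Delta$.

Let $\Pi$ be the counting measure of ordered pairs of events in $(0,T]$ at distance at most $S+2$, including each event paired with itself. Put $\nu:=(\Pi-\mathbb E\Pi)/T$. A *term of degree $m$* is an integral $\int\Phi\,d\nu^{\otimes m}$ with a deterministic *kernel* $\Phi$. Products of terms are terms, and their degrees add.

**Lemma A.2.** *Each cumulant measure of $\Pi$ is nonnegative with mass $O(T)$. For kernels with values in any Hilbert space,*
$$\mathbb E\Big\|\int\Phi\,d\nu^{\otimes m}\Big\|^2\le C_mT^{-m}\sup\|\Phi\|^2,$$
*where $C_m$ does not depend on the space.*

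*Proof.* The $k$-th cumulant measure of $\mathbf N$ is the expected $k$-th power of a cluster, integrated over the immigrants. It is nonnegative. If one coordinate is confined to an interval, its mass is at most $C_k$ times the length of that interval.

By the formula of Leonov and Shiryaev (1959), the $m$-th cumulant measure of $\Pi$ is a sum of products of these measures. The sum runs over the partitions of the $2m$ coordinates that connect all $m$ pairs. Order the blocks so that each block after the first is linked by a pair to an earlier one, and integrate in reverse order. The first block contributes $O(T)$ and every other block contributes $O(1)$.

The measure $T^{2m}\,\mathbb E\nu^{\otimes2m}$ is a sum of products of cumulant measures of $\Pi$, over partitions of $\{1,\dots,2m\}$ without singletons. Its mass is therefore $O(T^m)$. Integrate $\langle\Phi(\cdot),\Phi(\cdot)\rangle$ against it. ∎

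Two events in bins $k',k''$ and components $j',j''$ contribute $\sum_k\delta_{k-k',j'}\delta_{k-k'',j''}^\top$ to $A$. This is a shift restricted to an interval of lags, so it is bounded. A single event contributes the indicator of an interval of lags to $T'z$. Consequently:

1. $z-\lambda$ is a term of degree one with kernel bounded in $\|\cdot\|_{\rm v}$.
2. $F=(A-\mathbb EA)/T'-\Delta(zz^\top-\lambda\lambda^\top)$ is a sum of terms of degree one or two whose kernels are bounded matrices.
3. $\beta_i$ and $(Z_k-\mathbb EZ_k)/T$ are sums of terms of degree one or two with kernels bounded in $\|\cdot\|_1$.

The total variation of $\nu$ is $O_P(1)$, and so are $\|F\|_{\infty\to\infty}$, $\|F\|_{1\to1}$ and $\|\beta_i\|_1$. The entries of $T'z$ differ from the counts $N_j((0,T])$ by $O_P(1)$, uniformly in the lag. Hence $\|z-\lambda\|_\infty=O_P(T^{-1/2})$.

Lemma A.2 gives $\|b_i\|_2^2=O_P(\Delta+T^{-1})$. With $\bar\lambda_i:=\sum_kX_{k,i}/T'$, the fitted values therefore satisfy
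$$\sum_k(X_{k,i}-\hat u_{k,i})^2=T'\big(\Delta\bar\lambda_i^2+b_i^\top G^{-1}b_i\big)=O_P(1+T\Delta).\tag{2}$$

### A.2 Proof of Theorem 3.1

We also prove a quantitative version. If $s_0\le s$, then with probability tending to one,
$$|\hat\psi^\Delta-\hat\psi^{\Delta'}|+|\hat\sigma^\Delta-\hat\sigma^{\Delta'}|\le e^{-T}\quad\text{for all }0\le\Delta,\Delta'\le e^{-T^5}.\tag{3}$$
Here the intervals defining the aggregates may depend on $T$.

**Step 1: reduction.** From now on, $f$ also denotes the indicator vector of the coordinates summed in Definition 2.1. Put
$$y:=\sum_kZ_k,\qquad x_i:=\sum_kZ_kX_{k,i},\qquad T'':=T'-\Delta y^\top A^{-1}y .$$
By Lemma A.1, $T''=\Delta\min_r\sum_k(1+r^\top Z_k)^2\ge s/3$. The weights of $\hat\eta_i$ and $f^\top\hat\theta_i$ are
$$\omega_k^\eta=\frac{1-y^\top A^{-1}Z_k}{T''},\qquad\omega_k^f=f^\top A^{-1}Z_k-\Delta(f^\top A^{-1}y)\,\omega_k^\eta .$$
With $U_{k,i}:=X_{k,i}-x_i^\top A^{-1}Z_k$, we have
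$$\sum_k(\hat u_{k,i}-U_{k,i})^2=\Delta T''\hat\eta_i^2.\tag{4}$$
Replace $\hat u$ by $U$. Then $\hat\psi$ and $\hat\sigma/T$ are fixed polynomials in $1/T''$, $\sum_kX_{k,i}$ and the quantities
$$\phi^\top A^{-1}x_i,\qquad\Delta\phi^\top A^{-1}y,\qquad\sum_k(\phi^\top A^{-1}Z_k)^{e}(\phi'^\top A^{-1}Z_k)^{e'}U_{k,i}U_{k,i'}.\tag{5}$$
Here $e,e'\in\{0,1\}$, and each of $\phi,\phi'$ is $y$ or one of the indicator vectors.

Note that $\|\phi\|_\infty\le N$, $\|Z_k\|_1\le N$, $\|x_i\|_1\le N^2$, $\Delta\|y\|_1\le CN$ and $\sum_k|r^\top Z_k|\le N\|r\|_1$. So the quantities (5), and their Lipschitz constants as functions of $A^{-1}$ in $\|\cdot\|_{1\to1}$, are bounded by a fixed polynomial in $N$ and $\|A^{-1}\|_{1\to1}$.

**Step 2: a series for $A^{-1}$.** We use polynomial approximation as in Demko, Moss and Smith (1984). Lemma A.1 and Young's inequality give $\frac13\mathrm{Id}\le A\le N^2\,\mathrm{Id}$. Hence $A^{-1}=N^{-2}\sum_{m\ge0}B^m$ with $B:=\mathrm{Id}-A/N^2$.

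Let the events have times $t_\alpha$, components $j_\alpha$ and bins $k_\alpha=\lceil t_\alpha/\Delta\rceil$. Then
$$A\delta_{l,i}=\sum_{\alpha:j_\alpha=i}\sum_{\alpha'}1_{\{p<k_\alpha+l\le n\}}\,\delta_{l+k_\alpha-k_{\alpha'},\,j_{\alpha'}},\tag{6}$$
and $x_i$ is the right-hand side with $l=0$. So $B^m\delta_{l,i}$ has at most $d(2m+1)^N$ nonzero entries. By Cauchy–Schwarz,
$$\|B^m\|_{1\to1}\le\sqrt d\,(2m+1)^{N/2}\Big(1-\frac1{3N^2}\Big)^m.\tag{7}$$
The series thus converges in $\|\cdot\|_{1\to1}$, uniformly in $\Delta$.

**Step 3: the partial sums.** Let $\mathcal U$ consist of $0,s,T$ and the endpoints of the intervals in the aggregates. Call the sample *$(m,\varepsilon)$-generic* if
$$\Big|\sum_\alpha\zeta_\alpha t_\alpha-u\Big|>\varepsilon\quad\text{for all }u\in\mathcal U\text{ and all }\zeta\in\mathbb Z^N\text{ with }0<\|\zeta\|_1\le4m+6 .$$
Suppose this holds and $(4m+7)\Delta\le\varepsilon$. Then the order relation between $\sum\zeta_\alpha k_\alpha$ and the rounded value of $u/\Delta$ does not depend on $\Delta$. This is trivially so for $\zeta=0$.

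Replace $A^{-1}$ in (5) by the partial sum of degree $m$, and expand by (6). The first and third quantities become sums, over sequences of events, of indicators of such relations. For the third, note that the modified $U_{k,i}$ vanishes unless $k=\sum\zeta_\alpha k_\alpha$ with $\|\zeta\|_1\le2m+3$. These quantities and $\sum_kX_{k,i}$ therefore do not depend on $\Delta$.

In the second quantity, each sequence of events contributes $\Delta$ times the number of integers in an interval. This differs by $O(m\Delta)$ from the length of the interval defined by the unrounded times. The absolute coefficients of the expansion sum to at most $C2^mN^2$. So this quantity varies by at most $C2^mN^2m\Delta$.

**Step 4: conclusion.** The event times have a joint density. So almost surely, for each $m$, the sample is $(m,\varepsilon)$-generic for some $\varepsilon>0$. Letting $\Delta\downarrow0$ and then $m\to\infty$ proves Theorem 3.1.

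For (3), restrict to the event that $(-s,T]$ contains at most $CT$ events. There, the conditional density of the sample given the past before time $0$ is at most $\prod_\alpha\Lambda_{j_\alpha}(t_\alpha)\le(CT)^N$. Take $m=\lceil T^4\rceil$ and $\varepsilon=e^{-T^2}$. There are $e^{O(T\log T)}$ vectors $\zeta$, and each condition excludes a set of volume at most $2\varepsilon T^{N-1}$. So the sample is generic with probability tending to one.

By (7), $\|A^{-1}\|_{1\to1}\le e^{O(T\log T)}$, and the tail of the series beyond $m$ is at most $e^{-cT^2}$. The errors from (4) and Step 3 are at most $e^{O(T^4)}\sqrt\Delta$. This gives (3). ∎

### A.3 A bound for $G^{-1}$

The matrix $F$ need not be small in operator norm. We instead prove a polynomial bound for $G^{-1}$ in a norm that controls the supremum.

Let $J:=\lceil\log_2p\rceil$, $\ell:=J+1$ and $(\tau_ar)_l:=r_{l+a}$. Let $P_j$ average each component over the dyadic blocks of length $2^j$ in $\{1,\dots,2^J\}$. Define the Hilbert norms
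$$\|r\|_+^2:=\sum_{j=0}^J2^{-j}\|\tau_{2^j}r-r\|_2^2,\qquad\|\mu\|_-^2:=\sum_{j=0}^J2^j\|P_j\mu\|_2^2 .$$
They satisfy
$$|\mu^\top r|\le\|\mu\|_-\|r\|_+,\qquad\|\mu\|_-\le\sqrt\ell\,\|\mu\|_1,\qquad\ell^{-1/2}\|r\|_\infty\le\|r\|_+\le\sqrt\ell\,\|r\|_{\rm v}.\tag{8}$$
For the first inequality, set $P_{J+1}:=0$ and write $r=\sum_j(P_j-P_{j+1})r$. The $j$-th summand lies in the range of $P_j$ and has norm at most $\|\tau_{2^j}r-r\|_2$. The second holds because $2^j\|P_j\mu\|_2^2$ is the sum of the squared block sums of $\mu$. These two give the third. The last follows from $\|\tau_ar-r\|_2^2\le a\|r\|_{\rm v}^2$.

In this subsection, set $X_k:=0$ for $k\notin\{1,\dots,n\}$. Let $\mathcal M_a$ be the family consisting of

- the unit vectors $\delta_{l,j}\in\mathbb R^{dp}$ with $l\le a$ or $l>p-a$, and
- the vectors $Z_k$ with $p<k\le p+a$ or $n<k\le n+a$.

It has at most $(2d+2)a$ members. Put
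$$\partial_a(r)^2:=\sum_{\mu\in\mathcal M_a}(\mu^\top r)^2,\qquad\partial(r)^2:=\sum_{j=0}^J2^{-j}\partial_{2^j}(r)^2 .$$
The next lemma uses that $A$ commutes with shifts up to boundary terms. This is the displacement structure of Kailath, Kung and Morf (1979).

**Lemma A.3.** *On $\Omega_T$, every $r$ satisfies $\|r\|_+\le CT^{-1}\|Ar\|_++CT\,\partial(r)$.*

*Proof.* Fix $a$ and split $\tau_ar-r=r'+r''$, where $r'$ is the restriction to $1\le l\le p-a$. Up to sign, the entries of $r''$ are entries of $r$ in its first or last $a$ lags. So $\|r''\|_2\le2\partial_a(r)$.

Write $(X*r)_k:=\sum_{l\in\mathbb Z}X_{k-l}^\top r_l$, and let $\chi$ be the indicator of $\{p+1,\dots,n\}$. Then $(Ar)_l=\sum_{k\in\mathbb Z}\chi_kX_{k-l}(X*r)_k$. Shifting $k$ gives, for $1\le l\le p-a$,
$$(Ar)_{l+a}-(Ar)_l=(Ar')_l+\sum_{k\in\mathbb Z}X_{k-l}\epsilon_k,$$
where
$$\epsilon_k:=\chi_k(X*r'')_k+(\chi_{k+a}-\chi_k)Z_{k+a}^\top r .$$
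By Young's inequality, $\|\epsilon\|_2\le CN\partial_a(r)$. So the last sum has Euclidean norm at most $CN^2\partial_a(r)$ as a function of $l$. Take the inner product with $r'$ and use $A\ge cT\,\mathrm{Id}$:
$$cT\|r'\|_2\le\|\tau_aAr-Ar\|_2+CT^2\partial_a(r).$$
Add the bound for $r''$, square, and sum over $a=2^j$ with weights $2^{-j}$. ∎

**Proposition A.4.** *If $\Delta\ge e^{-T^5}$, then $\|G^{-1}\|_{+\to+}=O_P(T^7)$.*

*Proof.* Here $\ell\le CT^5$. Work on $\Omega_T$ and let $r=G^{-1}\phi$. All random bounds below are uniform in $\phi$.

We have $Ar/T'=\phi+\Delta(z^\top r)z$. Moreover, $\|z\|_{\rm v}\le C$ and $|\Delta z^\top r|\le C\Delta\|z\|_2\|\phi\|_2\le C\|\phi\|_\infty$. By (8),
$$T^{-1}\|Ar\|_+\le C\ell\|\phi\|_+ .$$

Iterating $r=\Gamma^{-1}\phi-\Gamma^{-1}Fr$ gives
$$r=r_m+(-\Gamma^{-1}F)^mr,\qquad r_m:=\sum_{j<m}(-\Gamma^{-1}F)^j\Gamma^{-1}\phi .$$
For fixed $m$, $\|r_m\|_\infty\le O_P(1)\|\phi\|_\infty$. Since $\|\mu\|_1\le CT$ on $\mathcal M_a$, it follows that $\partial(r_m)\le O_P(T\ell)\|\phi\|_+$. By symmetry of $F$ and $\Gamma$, and by (8),
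$$\partial(r-r_m)\le\varepsilon_m\|r\|_+,\qquad\varepsilon_m^2:=\sum_{j=0}^J2^{-j}\sum_{\mu\in\mathcal M_{2^j}}\|(F\Gamma^{-1})^m\mu\|_-^2 .$$

By facts 2 and 3 of A.1, $(F\Gamma^{-1})^m\mu$ is a sum of terms of degree at least $m$, plus $T$ times terms of degree at least $m+1$. All their kernels are bounded in $\|\cdot\|_1$. Lemma A.2 for $\|\cdot\|_-$ gives $\mathbb E\varepsilon_m^2\le C_m\ell^2T^{1-m}$.

For $m=14$, we get $T\varepsilon_m=O_P(T^{-1/2})$. Lemma A.3 now yields
$$\|r\|_+\le O_P(T^2\ell)\|\phi\|_++o_P(1)\|r\|_+,$$
and the last term can be absorbed. ∎

### A.4 Proof of Theorem 3.2

By (3), we may replace $\Delta$ with $\max\{\Delta,e^{-T^5}\}$.

**Step 1: the approximation error.** Put $(\theta_i)_{l,j}:=\int_{(l-1)\Delta}^{l\Delta}h_{ij}$. Then $\|\theta_i\|_\infty\le C\Delta$ and $\psi=\iota\eta_i+f^\top\theta_i+O(\Delta)$. Write
$$e_{k,i}:=X_{k,i}-\Delta\eta_i-\theta_i^\top Z_k=M_{k,i}+\rho_{k,i},$$
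where $M_{k,i}$ is the increment of $M_i$ over bin $k$. If $o_l$ is the oscillation of $H$ on $[(l-1)\Delta,(l+1)\Delta]$, then
$$|\rho_{k,i}|\le C\Delta\sum_{l=0}^po_l|X_{k-l}|,\qquad\sum_lo_l\le C.$$
By (1), $\mathbb E[\Xi_k|\rho_{k,i}|]\le C\Delta^2$. Since $M_{k,i}$ is uncorrelated with $Z_k$, the vector
$$\xi_i^0:=\gamma_i-\Gamma\theta_i=\Delta^{-1}\operatorname{Cov}(Z_k,\rho_{k,i})$$
satisfies $\|\xi_i^0\|_1\le C\Delta$. Set
$$\xi_i:=b_i-G\theta_i=\xi_i^0+\beta_i-F\theta_i,\qquad\bar e_i:=\frac1{T'}\sum_ke_{k,i}.\tag{9}$$
Then $\|\xi_i\|_1=O_P(1)$ and $\bar e_i=O_P(T^{-1/2})$.

**Step 2: linearization.** The normal equations give
$$\hat\psi-\psi=\iota\bar e_i+w^\top\xi_i+O(\Delta),\qquad w:=G^{-1}\phi,\quad\phi:=f-\iota z .$$
Expand
$$w=w_m+G^{-1}(-F\Gamma^{-1})^m\phi,\qquad w_m:=\sum_{j<m}(-\Gamma^{-1}F)^j\Gamma^{-1}\phi .$$
The vector $(F\Gamma^{-1})^m\phi$ is a sum of terms of degree at least $m$ with kernels bounded in $\|\cdot\|_{\rm v}$. Lemma A.2 for $\|\cdot\|_+$, Proposition A.4 and (8) give
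$$\|w-w_m\|_\infty=O_P(\ell\,T^{7-m/2}).$$
We take $m=26$, which makes this $O_P(T^{-1})$.

Let $v:=\Gamma^{-1}(f-\iota\lambda)$. The difference $w_m-v$ is a sum of terms of positive degree with kernels bounded in $\|\cdot\|_\infty$. The difference $\xi_i-\xi_i^0$ is a sum of terms of positive degree with kernels bounded in $\|\cdot\|_1$. So Lemma A.2 gives $(w_m-v)^\top\xi_i=O_P(T^{-1}+\Delta)$.

Put $W_k:=\iota+v^\top(Z_k-\Delta\lambda)$, so that $|W_k|\le C\Xi_k$. Then
$$\iota\bar e_i+v^\top\xi_i=\frac1{T'}\sum_kW_ke_{k,i}-\Delta v^\top(z-\lambda)\,\bar e_i .$$
The last product is $O_P(T^{-1})$, and the $\rho_{k,i}$ contribute $O_P(\Delta)$. Altogether,
$$\hat\psi-\psi=\frac1{T'}\sum_kW_kM_{k,i}+O_P(T^{-1}+\Delta).\tag{10}$$
The only property of $f$ used is $\|f\|_{\rm v}\le2$, so $I$ may depend on $T$.

**Proof of (c).** The sum in (10) is a martingale. For $\iota=0$, we have
$$W_k^2\le C\Xi_k\sum_{l,j}|v_{l,j}|(X_{k-l,j}+\Delta\lambda_j),$$
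and $\Lambda_i\le C\Xi_k$ on bin $k$. By (1), the leading term of (10) has variance at most $C\Delta\|v\|_1/T\le C(|I|+\Delta)/T$. This gives (c), since $\sqrt{\Delta/T}\le\Delta+T^{-1}$.

**Proof of (a).** As a step function, $v$ is uniformly bounded and tends to $v_\psi$ in $L^2$. The difference $W_{\lceil t/\Delta\rceil}-W_\psi(t)$ is thus the integral against $\mathbf N(dt')-\lambda\,dt'$ of a bounded function, supported near $t$, whose $L^1$ norm tends to zero uniformly in $t$. So it tends to zero in mean. By (1), it also does so in every $L^m(\mathbb P)$, uniformly in $t$.

The martingale isometry turns (10) into the stated expansion. The central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961) gives joint normality. The martingales $M_i$ are orthogonal, which gives the form of $\sigma$.

**Proof of (b).** We first show that $\|Fv\|_\infty\to0$ in probability. As $\|v\|_{\rm v}\le C$, it suffices to show this uniformly over indicators of lag intervals in place of $v$.

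For such an indicator, an entry of $Av$ counts the pairs of events of given components whose bin difference lies in an interval, up to $O_P(1)$ pairs near $0$ and $T$. Pairs of an event with itself obey the law of large numbers. For distinct events, the ergodic theorem shows that the distribution function of the time differences, normalized by $T$, converges to a continuous limit. By monotonicity, the convergence is uniform. Rounding moves a difference by at most $\Delta$. The same limits hold for the expectations, and $\|z-\lambda\|_\infty\to0$. This proves the claim.

Since $\|F\|_{\infty\to\infty}=O_P(1)$, Step 2 now gives $\|w-v\|_\infty=o_P(1)$. The weights are $T'\omega_k=\iota+w^\top(Z_k-\Delta z)$. Hence $|T'\omega_k-W_k|\le o_P(1)\,\Xi_k$ uniformly in $k$.

Fourth moments over $O(T)$ windows give $\max_k\Xi_k=O_P(T^{1/4})$. By (2) and $T\Delta=o(\sqrt T)$,
$$\frac1T\sum_k\Xi_k^2(X_{k,i}-\hat u_{k,i})^2=o_P(1).$$
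By (1), $T^{-1}\sum_k\Xi_k^2|X_k|^2=O_P(1)$. Cauchy–Schwarz therefore yields
$$\hat\sigma(\psi,\psi')=\frac1T\sum_kW_kW_k'X_{k,i}X_{k,i'}+o_P(1).$$
Bins with two or more events are negligible by (1). Together with the convergence of $W_k$ shown in (a), this leaves
$$1_{\{i=i'\}}\frac1T\int_0^TW_\psi W_{\psi'}\,dN_i+o_P(1).$$
The ergodic theorem completes the proof. ∎

### A.5 Proof of Theorem 4.2

In Steps 1 and 2, $s\in(0,S]$ is fixed and $p=\lceil s/\Delta\rceil$.

**Step 1: the noise.** Fix $i,j$ and let $Y_l:=\sum_kX_{k,i}X_{k-l,j}$. We claim that
$$\frac1T\sum_{l=1}^p(Y_l-\mathbb EY_l)^2\to\lambda_i\lambda_j\int_0^sg_{ij}\quad\text{in probability.}\tag{11}$$
The right-hand side is the limit of $T^{-1}\sum_l\mathbb EY_l$.

Consider the stationary point process of pairs of events with time difference in $(0,S+2]$. Let $\varpi$ be its covariance measure per unit time, mapped to the two differences $(x,x')$. By the proof of Lemma A.2, $\varpi$ is finite and nonnegative. Let $\varpi'$ be the part that comes from two distinct pairs.

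The covariance measure is dominated by the second moment measure, and event times have joint densities. Hence $\varpi'\{x=x'\}=0$, and the marginals of $\varpi$ have no atoms. Therefore
$$0\le\sum_l(\operatorname{Var}Y_l-\mathbb EY_l)\le T\varpi'\{|x-x'|\le2\Delta\}=o(T),$$
$$0\le\operatorname{Cov}(Y_l,Y_{l'})\le T\sup_u\varpi\{|x-u|\le\Delta\}=o(T).$$
The first line gives convergence of the mean in (11). The variance of the sum in (11) is
$$2\sum_{l,l'}\operatorname{Cov}(Y_l,Y_{l'})^2+\sum_{l,l'}\operatorname{cum}(Y_l,Y_l,Y_{l'},Y_{l'}).$$
By the second line and Lemma A.2, this is $o(T)O(T)+O(T)=o(T^2)$. This proves (11).

The vector $\beta_i$ has entries $(Y_l-\mathbb EY_l)/T'$, up to the centering correction $\Delta(z\bar\lambda_i-\lambda\lambda_i)$. The correction has Euclidean norm $O_P(\sqrt{\Delta/T})$. Thus
$$T\beta_i^\top D^{-1}\beta_i\to B_i(s):=\lambda_i\int_0^s\sum_jg_{ij}.$$

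**Step 2: the quadratic forms.** Lemma A.2 and the bounds of A.1 give
$$\|\beta_i\|_2=O_P(T^{-1/2}),\qquad\|F\Gamma^{-1}\beta_i\|_2=O_P(T^{-1}),\qquad\|F\Gamma^{-1}\gamma_i\|_2=O_P(\sqrt{\Delta/T}),$$
$$\beta_i^\top(\Gamma^{-1}-D^{-1})\beta_i=O_P(\Delta/T),\qquad\gamma_i^\top\Gamma^{-1}\beta_i=O_P(\Delta T^{-1/2}).$$
Also, $\|\gamma_i\|_2=O(\sqrt\Delta)$ and $\gamma_i^\top\Gamma^{-1}\gamma_i/\Delta\to V_i(s)$. Use $G^{-1}=\Gamma^{-1}-G^{-1}F\Gamma^{-1}$ and $G\ge c\,\mathrm{Id}$ to obtain
$$T\beta_i^\top G^{-1}\beta_i=B_i(s)+o_P(1),$$
$$Tb_i^\top G^{-1}b_i=B_i(s)+T\Delta V_i(s)+o_P(1+T\Delta).\tag{12}$$

Under the assumptions of (b) and for $s\ge s_0$, formula (9) gives
$$\|\xi_i-\beta_i\|_2=O_P(\Delta+\sqrt{\Delta/T})=o_P(T^{-1/2}).$$
Hence
$$T\xi_i^\top G^{-1}\xi_i=B_i(s)+o_P(1).\tag{13}$$

**Step 3: the common sample.** The matrix $R^*(0)-R^*(p)$ is positive semidefinite with diagonal entries $T'b_i^\top G^{-1}b_i$.

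For $p\ge p_*$, the errors $e_{k,i}$ do not depend on $p$, and regressing them in place of $X_{k,i}$ gives the same residuals. So $R^*(p)_{ii}$ equals $-T'\xi_i^\top G^{-1}\xi_i$ plus a quantity independent of $p$.

The left-hand sides of (12) and (13) are therefore nondecreasing in $p$. As $B_i$ and $V_i$ are continuous, comparison with a finite grid makes both expansions uniform in $p$.

By (1) and (2), $R^*(p)/T\to D$ uniformly in $p$. For $p'\le p$, the difference $R^*(p')-R^*(p)$ is positive semidefinite, so
$$T\big(\log\det R^*(p)-\log\det R^*(p')\big)=-(1+o_P(1))\sum_i\frac{R^*(p')_{ii}-R^*(p)_{ii}}{\lambda_i}.$$
Take $p'=0$ for (a) and $p'=p_*$ for (b).

Multiplied by $T$, the penalty of $\mathrm{AIC}^*$ is $2d^2p\Delta+o(1)$. By Lemma A.2 and monotonicity, that of $\mathrm{AIC}^\circ$ is $2\int_0^{p\Delta}\sum_{i,j}g_{ij}+o_P(1)$, uniformly in $p$. This proves the theorem for these two criteria.

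**Step 4: the varying sample.** We show that, uniformly in $p$,
$$R(p)=R^*(p)+\sum_{k=p+1}^{p_0}X_kX_k^\top+o_P(1).\tag{14}$$
By polarization, it suffices to treat a fixed linear combination $x_k$ of the components of $X_k$ as the response. Let $\hat x_k$ and $\hat x_k^*$ be the fitted values of the two regressions. Let $R$ and $R^*$ be their residual sums of squares.

Define the size of a coefficient vector $(r_0,r)$ as $p_0r_0^2+\|r\|_2^2$. The rows $p<k\le p_0$ involve only the events in $(0,S+1]$. By Young's inequality, $\sum_{p<k\le p_0}(r_0+r^\top Z_k)^2$ is at most $O_P(1)$ times the size.

By (2) and Lemma A.1, the common-sample coefficients have size $O_P(\Delta+T^{-1})$, uniformly in $p$. Using them on all rows gives
$$R\le R^*+\sum_{p<k\le p_0}x_k^2+o_P(1).$$
Conversely, orthogonality of the common-sample residuals gives
$$R=R^*+\sum_{k>p_0}(\hat x_k-\hat x_k^*)^2+\sum_{p<k\le p_0}(x_k-\hat x_k)^2 .$$
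By the upper bound, the middle sum is $O_P(1)$. Lemma A.1 then shows that the coefficients of $\hat x$ also have size $o_P(1)$. So the last sum is $\sum_{p<k\le p_0}x_k^2+o_P(1)$, and (14) follows.

With probability tending to one, each of the first $p_0$ bins contains at most one event. Hence, uniformly in $p$,
$$T\big(\log\det R(p)-\log\det R^*(p)\big)=\sum_i\frac{N_i((p\Delta,p_0\Delta])}{\lambda_i}+o_P(1).$$
Also, $-Td\log(1-p/n)=dp\Delta+o(1)$. Up to a quantity independent of $p$, we conclude that
$$T\big(\mathrm{AIC}(p)-\mathrm{AIC}^*(p)\big)=L(p\Delta)-L^*(p\Delta)+o_P(1).\tag{15}$$
This completes the proof. ∎

### A.6 Proof of Corollaries 4.3 and 4.4

**Corollary 4.3.** Each limit curve is right-continuous with finitely many jumps, all downward. It is therefore lower semicontinuous, its minimum is attained, and the minimum is approached along the grid from the right. Outside any neighborhood of the set of minimizers, its infimum is strictly larger than the minimum. So (a) follows from Theorem 4.2(a).

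For (b), Theorem 4.2(b) handles $p\ge p_*$. For $p<p_*$, monotonicity of $R^*$, the expansions of the penalties and (15) give
$$T\big(\mathrm{AIC}(p)-\mathrm{AIC}(p_*)\big)\ge-C(s_0-p\Delta)-o_P(1)\tag{16}$$
uniformly in $p$, and likewise for the other two criteria. If $p\Delta\le s_0-\varepsilon$, the left-hand side tends to $+\infty$ uniformly. This follows from Theorem 4.2(a), because $V(s_0-\varepsilon)<V(s_0)$ and $T\Delta\to\infty$.

Thus, asymptotically, a point below $s_0$ can be selected only if it is close to $s_0$ and $s_0$ minimizes the limit curve on $[s_0,S]$. ∎

**Corollary 4.4.** Parts (b) and (c) follow from Corollary 4.3(b). The point $s_0$ is the unique minimizer of $L^*$ on $[s_0,S]$ if $\bar g<2$, and it is not a minimizer if $\bar g>2$. The curve $L^\circ$ is strictly increasing.

For (a), suppose that $|\hat s-s_0|\le\varepsilon$ and that $(s_0,s_0+\varepsilon]$ contains no event. The second condition fails with probability $O(\varepsilon)$. The bound (16) does not use $T\Delta\to\infty$. Together with Theorem 4.2(b), it gives
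$$\min_{[s_0,S]}L\ge L(s_0)-C\varepsilon-o_P(1).$$
So the double limit in (a) is at most the probability that $s_0$ minimizes $L$ on $[s_0,S]$. Since $g_{ij}\ge1$, this event implies
$$\sum_i\frac{N_i((s_0,s_0+u])}{\lambda_i}\le(d^2+d)u\quad\text{for all }u\le S-s_0 .$$
By stationarity, its probability is at most $\pi_S$. An event sufficiently soon after $s_0$ violates the inequality, so $\pi_S<1$.

Finally, we use the stationary ballot theorem (Kallenberg, 1999). If $\xi$ is a stationary, ergodic and almost surely singular random measure on $[0,\infty)$ with rate $\bar\xi\in(0,\infty)$, then
$$\bar\xi\Big/\sup_{u>0}\frac{\xi([0,u])}{u}$$
is uniformly distributed on $(0,1)$. The measure $\xi=\sum_iN_i/\lambda_i$ has rate $d$. Hence
$$\lim_{S\to\infty}\pi_S=1-\frac d{d^2+d}=\frac d{d+1}.\qquad∎$$
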